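# The Monotone Theory without a Teacher

Claude

*Autonomous unpublished manuscript*

Bshouty's monotone theory learns a Boolean function in time polynomial in the number of variables $n$, the DNF size $m$, and the size $k$ of a monotone basis, provided that the learner is given the basis. Mathias showed that a helpful teacher can supply the basis through its choice of counterexamples. We ask how much time is lost when this teacher is replaced by an adversary, and we show that the loss is at most quasipolynomial. We give a deterministic algorithm that is told only $n$ and exactly identifies the target from membership and equivalence queries in time $2^{\operatorname{polylog}(nmk)}$. For $m$ and $k$ polynomial in $n$, earlier bounds were exponential in a power of $n$. The algorithm never finds a basis. It relies only on a local consequence of having one.

## 1. INTRODUCTION

A teaching result says that some task is easy when examples are chosen helpfully. To know what the help is worth, one must also know how hard the task is without it.

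Mathias [17] gave two main applications of his interactive model of teaching. One is a teacher and learner for all DNF formulas. There the help appears to be very valuable, since DNF formulas have resisted learning for forty years. The other concerns the monotone theory of Bshouty [9]. A *monotone basis* for a function $f$ is a set of instances that, between them, falsify every clause of some CNF formula for $f$. The least size of a basis is the *monotone dimension* of $f$. Given a basis, Bshouty's algorithm runs in time polynomial in $n$, the DNF size, and the size of the basis. Without one, it treats negative counterexamples as basis elements, and its time bound then involves the CNF size. Theorem 5 of [17] restores the better bound by letting the teacher choose those counterexamples.

CNF size can be exponentially larger than monotone dimension, so the teacher seems to save an exponential amount of time. This comparison, however, is with one particular algorithm. The example offered in [17] is unate DNF, which can be learned in polynomial time without help [4]. We therefore ask whether the teacher is exponentially valuable for *any* class of functions with small DNF size and small monotone dimension.

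The answer is no. A single deterministic learner, facing adversarial counterexamples, identifies every function of DNF size $m$ and monotone dimension $k$ in time $2^{\operatorname{polylog}(nmk)}$. The main point is the dependence on $k$. The dimension may be polynomial, or even quasipolynomial, in $n$, and the running time remains quasipolynomial. The hypotheses are circuits.

The proof has two independent parts. First we observe that a small basis limits the ways in which a negative instance can border on positive ones. From this local restriction the learner builds a small *test set*, whose projections onto a subcube predict whether the subcube is entirely positive. Every wrong prediction that comes to light improves the test set. Then we show that any DNF formula can be learned in quasipolynomial time from such a test set. This second part makes no use of monotonicity.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 constructs the test sets, and Section 5 gives the learner that uses them. Section 6 combines the two parts and draws consequences, including one for batch teaching. We close with open problems.

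## 2. PREVIOUS WORK

Bshouty [9] introduced the monotone theory with one basis for an entire concept class. Khardon and Roth [14] exhibited small bases of this kind for Horn formulas and their generalizations. Mathias [17] let the basis depend on the target, and we follow his definition. The distinction matters: each unate function has a basis of size one, but a basis common to all of them must contain all $2^n$ instances.

Angluin, Hellerstein, and Karpinski [4] showed that unate DNF formulas, the case $k=1$, are learnable in polynomial time. The work closest to ours is that of Feigelson and Hellerstein [11] on conjunctions of a fixed number of unate DNF formulas. They showed that conjunctions of two can be properly learned with polynomially many queries, but in polynomial time only if $\mathrm P=\mathrm{NP}$. They also raised questions about learning DNF formulas of small monotone dimension. Our concern is the range covered by Mathias's theorem, in which the dimension can be as large as the formula.

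In that range, apart from Bshouty's bound in terms of CNF size, the published bounds we know of are those for unrestricted DNF. These include the $2^{O(n^{1/3}\log n\log m)}$ algorithm of Klivans and Servedio [15] and the $\operatorname{poly}(n)\,2^{\tilde O(\sqrt m)}$ algorithm of Alman, Nadimpalli, Patel, and Servedio [2]. The latter authors [1] also learn DNF formulas whose terms all have the same length in quasipolynomial time, in the PAC model with membership queries.

The obstacle is computational, since a randomized learner with an NP oracle learns all DNF formulas in polynomial time [10]. There is also evidence that local information alone does not overcome it. Angluin and Kharitonov [5] showed, under a cryptographic assumption, that membership queries do not help to predict general DNF formulas. Yang, Blum, and Carbonell [19] showed that it does not help a distribution-free learner to be told which pairs of examples share a term.

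We borrow several tools. Our depth parameter is modeled on Littlestone's dimension [16], and our test sets on the experts of Ben-David, Pál, and Shalev-Shwartz [7]. Stored examples are merged in the manner of the binary counter of Bentley and Saxe [8]. Lemma 5 is an elementary instance of the container idea [6, 18]. The only result that the main proof takes on trust is the extractor construction of Guruswami, Umans, and Vadhan [13].

## 3. PRELIMINARIES

We work in Angluin's model [3]. The target is a function $f:\{0,1\}^n\to\{0,1\}$, with $n\ge2$. A *membership query* returns $f(x)$. An *equivalence query* presents a circuit and is answered "yes" or by an adversarially chosen counterexample. An instance $x$ is *positive* if $f(x)=1$ and *negative* otherwise. Running times include the time to write hypotheses. Logarithms are base 2, and $\operatorname{polylog}N$ means $O(\log^c N)$ for an absolute constant $c$.

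We write $\operatorname{size}_{\rm DNF}(f)$ for the least number of terms in a DNF formula for $f$. A set $B$ of instances is a *monotone basis* for $f$ if $f$ has a CNF formula each of whose clauses is falsified by a member of $B$. The least size of such a set is $\operatorname{Mdim}(f)$. Two equivalence queries dispose of constant targets, so we assume that $f$ is not constant.

For an instance $x$, let $x^v$ be $x$ with position $v$ flipped. Let $\Delta(x,y)$ be the set of positions where $x$ and $y$ differ. A *subcube* is obtained by fixing some positions; the others are *free*. The smallest subcube containing given instances is written $\langle x,y,\ldots\rangle$. The *projection* $Q[z]$ of an instance $z$ onto a subcube $Q$ is the member of $Q$ that agrees with $z$ on the free positions. In particular, $\langle x,y\rangle[z]$ is the bitwise majority of $x$, $y$, and $z$.

A *test set* is any nonempty set $T\subseteq\{0,1\}^n$. A subcube $Q$ *passes* if $Q[z]$ is positive for every $z\in T$. This can be checked with $|T|$ membership queries. If several instances satisfy a common term of a DNF formula for $f$, then the subcube they span passes. A *failure* of $T$ is a passing subcube together with a negative instance inside it.

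Finally we state the result of [13, Theorem 1.5]. Fix a constant $\alpha>0$. For all integers $\ell\ge d\ge1$ and all $\varepsilon>0$, there is a polynomial-time computable function that maps an $\ell$-bit string and a seed of $O(\log\ell+\log(1/\varepsilon))$ bits to at least $(1-\alpha)d$ bits, with the following property. If the seed is uniform and the string is drawn independently with min-entropy at least $d$, then the output is within statistical distance $\varepsilon$ of uniform.

Take $\alpha=\varepsilon=1/2$ and $d=2\mu$, and truncate the output to $\mu$ bits. We obtain $L=\ell^{O(1)}$ and a polynomial-time computable map
$$E:\{0,1\}^\ell\times\{1,\ldots,L\}\to\{0,\ldots,2^\mu-1\}$$
such that
$$\bigl|\{E(w,i):w\in W,\ 1\le i\le L\}\bigr|\ge2^{\mu-1}\qquad\text{whenever }|W|\ge2^{d}. \tag{1}$$

## 4. TESTING SUBCUBES WITHOUT A BASIS

A monotone basis is a test set with no failures. Indeed, if a negative $y\in Q$ and a basis element $a$ falsify the same clause, then so does $Q[a]$. In this section we construct a substitute that the learner can find for itself.

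### 4.1. *Conflict Depth*

A partial assignment $\rho$ is a *pattern* of $f$ if there is a negative instance $y$ extending $\rho$ such that $y^v$ is positive for every position $v$ assigned by $\rho$. Let $\mathcal S_f$ be the set of patterns. It contains the empty assignment $\varnothing$.

For any family $\mathcal S$ of partial assignments, set $\operatorname{depth}_{\mathcal S}(\rho)=-1$ if $\rho\notin\mathcal S$, and otherwise
$$\operatorname{depth}_{\mathcal S}(\rho)=1+\max_v\ \min_{b\in\{0,1\}}\operatorname{depth}_{\mathcal S}\bigl(\rho\cup\{v\mapsto b\}\bigr).$$
Here $v$ ranges over the unassigned positions, and an empty maximum is $-1$. Members of $\mathcal S$ have nonnegative depth, and enlarging $\mathcal S$ cannot decrease any depth. The *conflict depth* of $f$ is
$$r(f)=\operatorname{depth}_{\mathcal S_f}(\varnothing).$$

**LEMMA 1.** $r(f)\le\log\operatorname{Mdim}(f)$.

*Proof.* Fix a basis $B$ and a corresponding CNF formula. Let $\rho$ be a pattern with witness $y$. Then $y$ falsifies some clause, which is also falsified by some $a\in B$. Each position $v$ assigned by $\rho$ occurs in this clause, since otherwise $y^v$ would be negative. Hence $a_v=y_v$, and $a$ extends $\rho$.

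A pattern of depth at least $i+1\ge1$ has two contradictory extensions of depth at least $i$. By induction, a pattern of depth at least $i$ is extended by at least $2^i$ members of $B$. Apply this to $\varnothing$. ∎

### 4.2. *Building and Repairing a Test Set*

Write $r=r(f)$. The learner keeps a family $\mathcal S$ with $\varnothing\in\mathcal S\subseteq\mathcal S_f$. For $\rho\in\mathcal S$ and an unassigned position $v$, at least one bit $b$ satisfies
$$\operatorname{depth}_{\mathcal S}(\rho\cup\{v\mapsto b\})<\operatorname{depth}_{\mathcal S}(\rho).$$
Call the least such $b$ the *rare* value at $(\rho,v)$.

To *scan* an instance $y$ on a set of positions, start with $\rho=\varnothing$ and visit those positions in increasing order. Whenever $y_v$ is the rare value at $(\rho,v)$, add $v\mapsto y_v$ to $\rho$. The scan *aborts* as soon as $\rho\notin\mathcal S$, and *succeeds* if this never happens. Each addition lowers the depth. Thus a successful scan makes at most $r$ additions, and an aborted scan at most $r+1$.

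Let $T(\mathcal S)$ consist of the instances whose scan on all $n$ positions succeeds. Such an instance is determined by the positions at which additions were made, and there is one instance with no additions. Therefore
$$1\le|T(\mathcal S)|\le(n+1)^r. \tag{2}$$
There is at most one member of $T(\mathcal S)$ for each final value $\rho\in\mathcal S$, so the depths and the test set can be computed in time polynomial in $n$ and $|\mathcal S|$.

**LEMMA 2.** *Given a failure of $T(\mathcal S)$, one can find a pattern that is not in $\mathcal S$ and assigns at most $r+1$ positions, using membership queries and time polynomial in $|\mathcal S|$ and $(n+1)^{r+1}$.*

*Proof.* Let $Q$ be the passing subcube. We scan members of $Q$ on its free positions. Suppose the scan of $y\in Q$ succeeds. Build $z$ from left to right, copying $y$ at the free positions and taking the value that is not rare at the others. Then $z\in T(\mathcal S)$ and $y=Q[z]$, so $y$ is positive. Consequently the scan of every negative member of $Q$ aborts.

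Start with the given negative instance $y$, and let $v_1<\cdots<v_t$ be the positions added in its scan. If every $y^{v_i}$ is positive, the partial assignment at which the scan aborted is the required pattern.

Otherwise replace $y$ by a negative $y^{v_i}$, which is still in $Q$. The new scan agrees with the old one before $v_i$ and adds nothing at $v_i$. It must still abort, so its list of added positions begins $v_1,\ldots,v_{i-1},v'$ with $v'>v_i$. The list thus increases lexicographically. There are at most $(n+1)^{r+1}$ lists, which bounds the number of repetitions. ∎

## 5. LEARNING DNF FORMULAS FROM A TEST SET

Throughout this section, $T$ is an arbitrary test set of size $K$, and $m\ge\operatorname{size}_{\rm DNF}(f)$ is known to the learner. The goal is to identify $f$ or to find a failure of $T$.

If a hypothesis could make membership queries, the task would be easy. We would store a positive instance $y$ from each term and accept $x$ when some $\langle x,y\rangle$ passes. Our hypothesis cannot make queries, so it applies this rule recursively to the projections until it reaches stored instances. The difficulty is to keep the recursion shallow while storing few instances.

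We measure progress by confining the current instance to smaller and smaller subcubes, each drawn from a short list. If $x$ shares a term with two stored instances that are far apart, one projection overwrites many bits of $x$ with bits of a test instance. The hard case is that the instances seen lie close to a common center. We then merge them in pairs, as a binary counter carries, so that their small deviations from the center accumulate. An extractor ensures that $O(\log n)$ levels of merging suffice. An instance that has no new deviations to contribute is confined to a smaller subcube for that very reason.

### 5.1. *The Learner*

**Parameters.** Put
$$\mu=\lceil\log n\rceil,\qquad d=2\mu,\qquad \ell=\bigl\lceil\log\bigl(2m(2K)^d\bigr)\bigr\rceil .$$
Let $E$ and $L$ be as in (1), and put
$$\delta=\frac1{8L(d+1)},\qquad p=\Bigl\lfloor\frac{\ln n}{\delta}\Bigr\rfloor+1,\qquad D=dp.$$
Each of $d,\ell,L,1/\delta,p,D$ is $\operatorname{polylog}(nmK)$.

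**Hypotheses.** The learner keeps a growing set $P$ of positive instances. Let $H_0$ be the indicator function of $P$, and define
$$H_{j+1}(x)=\bigvee_{y,y'\in P}\ \bigwedge_{z\in T}H_j\bigl(\langle x,y,y'\rangle[z]\bigr). \tag{3}$$
The hypothesis is $H_D$. Taking $y=y'=x$ shows inductively that every $H_j$ accepts all of $P$.

**Steps.** While processing a positive counterexample, the learner holds a positive instance $x$ and a counter $j$ with $H_j(x)=0$. In particular, $x\notin P$. It uses two operations.

- $\operatorname{Step}(y,y')$ requires that $j\ge1$, that $y,y'\in P$, and that $Q=\langle x,y,y'\rangle$ passes. By (3), some $z\in T$ has $H_{j-1}(Q[z])=0$. The operation finds such a $z$, replaces $x$ by $Q[z]$, decreases $j$ by one, and returns $z$. The new $x$ is positive because $Q$ passes.
- $\operatorname{Store}$ adds $x$ to $P$ and ends all processing of the counterexample. The learner proceeds to its next equivalence query.

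**Tokens.** Let $R$ be a subcube whose set $U$ of free positions has size $u\ge1$. Identify $U$ with the integers modulo $u$. A *token* of $R$ is a pair $(\sigma,w)\in U^L\times\{0,1\}^\ell$. Its *tuple* is
$$\tau(\sigma,w)=\bigl(\sigma_1+E(w,1),\ \ldots,\ \sigma_L+E(w,L)\bigr)\in U^L,$$
with addition modulo $u$. Every member of $U^L$ is the tuple of exactly $2^\ell$ tokens, one for each $w$.

**Records.** Each such subcube $R$ has its own *record*, which is initially empty and persists from one counterexample to the next. It contains a list of instances called *centers*. For each center $c$, each $\sigma\in U^L$, and each sequence $\zeta$ of fewer than $d$ members of $T$, it also contains a set $\operatorname{Bin}(c,\sigma,\zeta)$. The *entries* of a bin are pairs $(y,W)$, where $y$ is an instance and $W\subseteq\{0,1\}^\ell$. All instances in the record belong to $P\cap R$. Only nonempty records and bins are kept in memory.

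A token $(\sigma,w)$ is *used* at $c$ if $w\in W$ for some entry $(y,W)$ of some $\operatorname{Bin}(c,\sigma,\cdot)$. A tuple is *exhausted* at $c$ if all of its tokens are used at $c$.

The learner is shown in Figs. 1 and 2. All choices are made lexicographically. We write $\operatorname{fix}(R,F)$ for the subcube of $R$ in which the positions in $F$ take their values in the current $x$.

```
Learner(T, m):
 1.  P ← ∅
 2.  While the equivalence query H_D yields a counterexample x
 3.      If x is negative
 4.          Output a failure of T (Lemma 3) and halt
 5.      j ← D;  R ← {0,1}^n
 6.      While R has a free position
 7.          R ← Shrink(R)
 8.      Store
 9.  Output H_D
```

**FIG. 1.** The learner for a given test set. The variables $x$ and $j$ are shared with Shrink.

```
Shrink(R):
 1.  If ⟨x, c, c'⟩ passes for two distinct centers c, c'
 2.      Step(c, c');  Return fix(R, Δ(c, c'))
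 3.  If |Δ(x, c)| ≥ δu for every center c
 4.      Make x a center;  Store
 5.  Choose a center c with |Δ(x, c)| < δu;  A ← Δ(x, c)
 6.  If every tuple in A^L is exhausted at c
 7.      Find a container C ⊇ A (Lemma 5);
         Return the subcube through c whose free positions are C
 8.  Choose a token (σ, w), not used at c, whose tuple is in A^L
 9.  W ← {w};  ζ ← empty sequence;  F ← ∅
10.  While ⟨x, y⟩ passes for some entry (y, W') of Bin(c, σ, ζ)
11.      z ← Step(y, y)
12.      W ← W ∪ W';  append z to ζ;  F ← F ∪ {v ∈ U : y_v = z_v}
13.      If |F| ≥ δu, Return fix(R, F)
14.  Delete the entries chosen in line 10 during this call;
     add (x, W) to Bin(c, σ, ζ);  Store
```

**FIG. 2.** Confining $x$ to a smaller subcube. Centers and bins are those of $R$. A call that returns leaves the record unchanged.

### 5.2. *Analysis*

This subsection is devoted to the following theorem.

**THEOREM 1.** *Given a test set $T$ of size $K$ and a bound $m\ge\operatorname{size}_{\rm DNF}(f)$, the learner of Fig. 1 either exactly identifies $f$ or outputs a failure of $T$. It is deterministic and runs in time $2^{\operatorname{polylog}(nmK)}$.*

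We deal first with negative counterexamples.

**LEMMA 3.** *From a negative instance accepted by $H_D$, one can find a failure of $T$ with at most $DK$ membership queries.*

*Proof.* Suppose $x$ is negative and $H_j(x)=1$. Then $j\ge1$, since $P$ contains only positive instances. By (3), we can find a subcube $Q\ni x$ with $H_{j-1}(Q[z])=1$ for every $z\in T$. Query these projections. If all are positive, $(Q,x)$ is a failure. Otherwise continue with a negative projection and $j-1$. ∎

For the rest of the analysis, fix a DNF formula for $f$ with at most $m$ terms. Line numbers refer to Fig. 2. Every step taken in $\operatorname{Shrink}(R)$ uses instances of $R$, so $x$ stays in $R$. For a center $c$ and a sequence $\zeta$, let
$$Z(c,\zeta)=\{v\in U: z_v=c_v\text{ for some }z\text{ in }\zeta\}.$$

**LEMMA 4.** *The following hold for every record throughout the run.*

(a) *There are at most $2m$ centers, and any two differ in at least $\delta u$ positions. Each bin has at most $m$ entries.*

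(b) *For fixed $c$ and $\sigma$, the sets $W$ in the entries of the bins $\operatorname{Bin}(c,\sigma,\cdot)$ are pairwise disjoint. Every entry $(y,W)$ of $\operatorname{Bin}(c,\sigma,\zeta)$ satisfies*
$$|W|=2^{|\zeta|},\qquad|\Delta(y,c)|<2\delta u,\qquad\tau(\sigma,w)\in\bigl(\Delta(y,c)\cup Z(c,\zeta)\bigr)^L\ \text{ for all }w\in W. \tag{4}$$

(c) *If the loop in lines 10–13 reaches its $d$th iteration, it returns during that iteration. In particular, line 14 is reached only with $|\zeta|<d$.*

*Proof.* The distance between centers is enforced by line 3. No term is satisfied by three centers, since line 1 would have applied when the third arrived. Similarly, no term is satisfied by the instances of two entries in one bin, since line 10 would have applied before the second was inserted. All these instances are positive, so (a) follows.

We prove (b) and (c) by induction along the run. Suppose (b) holds when a call begins and the call reaches line 9. We claim that the current pair $(x,W)$ satisfies (4), for the current $\zeta$, after line 9 and after every iteration that does not return. After line 9 this follows from lines 5 and 8. For the iterations, we check the three conditions in turn.

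The token chosen in line 8 is unused, and the entries chosen in line 10 come from different bins. Hence each union $W\cup W'$ is disjoint and doubles $|W|$.

Line 11 replaces $x$ by the bitwise majority of $x,y,z$. This changes neither the positions outside $U$ nor those where $y_v\ne z_v$. Thus
$$\Delta(x,c)\subseteq A\cup F, \tag{5}$$
and the right side has fewer than $2\delta u$ elements unless line 13 returns.

Finally, suppose that $v\in\Delta(x,c)\cup\Delta(y,c)$ before line 11. If $z_v=c_v$, then $v\in Z(c,\zeta)$ once $z$ is appended. Otherwise at least two of $x_v,y_v,z_v$ differ from $c_v$, so the new $x$ differs from $c$ at $v$. The last condition of (4) therefore carries over for the tokens of both $W$ and $W'$. This proves the claim.

Now suppose that $d$ iterations, with entry instances $y^{(1)},\ldots,y^{(d)}$, end without returning. Put
$$G=A\cup F\cup\Delta(y^{(1)},c)\cup\cdots\cup\Delta(y^{(d)},c).$$
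Then
$$|G|<(2d+2)\delta u=\frac{u}{4L}.$$
If $v\in U$ and $z_v=c_v$ in an iteration that uses $y$, then either $y_v=z_v$ and $v\in F$, or $v\in\Delta(y,c)$. So $Z(c,\zeta)\subseteq G$. By the claim and (5), we have $|W|=2^d$ and $\tau(\sigma,w)\in G^L$ for every $w\in W$.

On the other hand, by (1) the numbers $E(w,i)$ with $w\in W$ take at least $2^{\mu-1}$ values. Since $u\le2^\mu$, each residue modulo $u$ accounts for at most $2^{\mu+1}/u$ of them. They therefore occupy at least $u/4$ residues, and for some single index $i$ they occupy at least $u/(4L)$. Adding $\sigma_i$ preserves this count, so $|G|\ge u/(4L)$. This contradiction proves (c).

Line 14 inserts a pair satisfying (4) and deletes the entries whose sets it absorbed. This preserves (b). ∎

Next we define the containers of line 7. Fix a center $c$ and the current state of the record. For a sequence $\pi$ of at most $L$ members of $U$, let $\varphi(\pi)$ be the fraction of its extensions in $U^L$ that are exhausted at $c$. When $|\pi|<L$ and $\varphi(\pi)>0$, we call
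$$C(\pi)=\{v\in U:\varphi(\pi v)\ge2^{1/L}\varphi(\pi)\}$$
a *container*. There are at most $Ln^L$ containers, and they do not depend on $x$.

**LEMMA 5.** *Every container has at most $(1-\delta)u$ elements. Whenever line 7 is reached, some container includes $A$.*

*Proof.* The average of $\varphi(\pi v)$ over $v\in U$ is $\varphi(\pi)$. Markov's inequality gives
$$|C(\pi)|\le2^{-1/L}u\le\Bigl(1-\frac1{2L}\Bigr)u\le(1-\delta)u.$$

By Lemma 4, the number of tokens used at $c$ with a given first component $\sigma$ is at most
$$\sum_{i<d}K^i\,m\,2^i\le m(2K)^d\le2^{\ell-1}.$$
So at most half of all tokens are used, and at most half of all tuples are exhausted. That is, $\varphi\le1/2$ on the empty sequence.

At line 7 the set $A$ is nonempty, because $c\in P$ and $x\notin P$. All of $A^L$ is exhausted, so $\varphi$ is positive on every sequence of at most $L$ members of $A$. Suppose that no container includes $A$. Starting from the empty sequence, we could then append a member of $A$ a total of $L$ times, each time multiplying $\varphi$ by less than $2^{1/L}$. The resulting $\tau\in A^L$ would have $\varphi(\tau)<1$, although it is exhausted. ∎

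Each of lines 2, 7, and 13 therefore returns a subcube of $R$ that contains the current $x$ and has at most $(1-\delta)u$ free positions. Since $n(1-\delta)^p<1$, a counterexample causes at most $p$ calls to Shrink. By Lemma 4(c), each call takes at most $d$ steps. The counter $j$ starts at $D=dp$, so it is positive before every step, and all the instructions can be carried out.

It remains to count the positive counterexamples.

**LEMMA 6.** *The learner receives at most $2^{\operatorname{polylog}(nmK)}$ positive counterexamples.*

*Proof.* Fix a subcube $R$ with a free position. Its record changes only at lines 4 and 14. Line 4 is executed at most $2m$ times. Each execution of line 14 makes one more token used at some center, and used tokens remain used. Hence the record passes through at most
$$N_1=1+2m+2m\,n^L2^\ell$$
states during the entire run.

For one state of the record, we count the subcubes that $\operatorname{Shrink}(R)$ can return, over all possible $x$ and all possible outcomes of its steps.

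- At line 2, the new $x$ agrees on $\Delta(c,c')$ with the test instance $z$ found by Step. The result is determined by $c,c',z$, giving at most $4m^2K$ possibilities.
- At line 7, the result is determined by a center and a container, giving at most $2mLn^L$ possibilities.
- At line 13, the set $F$ is determined by the pairs $(y,z)$ of the iterations. So are the values of $x$ on $F$: the last iteration with $y_v=z_v$ sets $x_v$ to that common value, and later iterations leave it unchanged. Choosing $c$, $\sigma$, the number of iterations, and an entry and a test instance for each iteration gives at most $2m\,n^Ld\,(mK)^d$ possibilities.

Let $N_2$ be the sum of these three bounds. Over the entire run, $\operatorname{Shrink}(R)$ returns at most $N_1N_2$ different subcubes. Every subcube visited is reached from $\{0,1\}^n$ by at most $p$ returns, so at most $(p+1)(N_1N_2)^p$ subcubes are ever visited.

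Each positive counterexample ends with a Store at a visited subcube. If that subcube has a free position, its record changes, which happens fewer than $N_1$ times. Otherwise its only member enters $P$, which happens at most once. The number of positive counterexamples is thus at most
$$(p+1)\,N_1\,(N_1N_2)^p.$$
Each of $p$, $\log N_1$, and $\log N_2$ is $\operatorname{polylog}(nmK)$. ∎

Theorem 1 now follows. By Lemma 6, after at most $2^{\operatorname{polylog}(nmK)}$ positive counterexamples the learner receives either "yes" or a negative counterexample, and Lemma 3 turns the latter into a failure. The same bound holds for $|P|$. Unfolding (3) gives circuits of size $(n(|P|+1)K)^{O(D)}$. All remaining work is polynomial in this size, the size of the records, and $n^L2^\ell$. Each of these quantities is $2^{\operatorname{polylog}(nmK)}$. ∎

## 6. REMOVING THE TEACHER

We can now prove the main result.

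**THEOREM 2.** *There is a deterministic algorithm that, given only $n$, exactly identifies any $f:\{0,1\}^n\to\{0,1\}$ from membership and equivalence queries. For nonconstant $f$, with $m=\operatorname{size}_{\rm DNF}(f)$ and $k=\operatorname{Mdim}(f)$, its running time is at most*
$$2^{\operatorname{poly}(r(f),\ \log n,\ \log m)}\ \le\ 2^{\operatorname{polylog}(nmk)}.$$

*Proof.* After testing the two constant hypotheses, set $\mathcal S=\{\varnothing\}$ and $m'=1$. Repeatedly run $\operatorname{Learner}(T(\mathcal S),m')$ from the beginning, allowing it the time specified by Theorem 1. There are three outcomes.

- An equivalence query is answered "yes." We stop.
- The learner outputs a failure. The proof of Lemma 3 does not use the bound on the number of terms, so this is a true failure whatever the value of $m'$. We add to $\mathcal S$ the new pattern supplied by Lemma 2.
- The learner runs out of time or cannot carry out an instruction. By Theorem 1, $m'<m$. We double $m'$.

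Write $r=r(f)$. Every added pattern assigns at most $r+1$ positions, so the second outcome occurs at most $(2n+1)^{r+1}$ times. The third occurs at most $\lceil\log m\rceil$ times, and $m'<2m$ throughout. By (2), every test set has at most $(n+1)^r$ members. Theorem 1 and Lemma 2 give the first bound, and Lemma 1 gives the second. ∎

Thus a class for which Theorem 5 of [17] gives a teaching time polynomial in $n$ can be learned in time $2^{\operatorname{polylog}n}$ with no teacher. By the standard simulation of equivalence queries [3], it is also PAC learnable with membership queries in quasipolynomial time under every distribution.

Mathias was unable to transfer his use of the monotone theory to the batch model of Goldman and Mathias [12]. In that model the teacher sends one set of labeled examples, an adversary adds correctly labeled examples, and the learner asks no questions. Because our learner is deterministic, it transfers at quasipolynomial cost.

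**COROLLARY 1.** *There is a deterministic batch learner with the following property. Every nonconstant $f$, with $m$ and $k$ as in Theorem 2, has a teaching set of size $2^{\operatorname{polylog}(nmk)}$ such that, on any correctly labeled superset $S$, the learner outputs a circuit equivalent to $f$ in time $\operatorname{poly}(|S|)\,2^{\operatorname{polylog}(nmk)}$.*

*Proof.* We use the simulation of [12]. The teacher runs the algorithm of Theorem 2, answering every incorrect hypothesis with its lexicographically least counterexample. The teaching set consists of these counterexamples and the instances on which membership queries were made.

The learner runs the same algorithm. It answers membership queries from $S$, and answers each equivalence query with the least counterexample in $S$, or with "yes" if there is none. By induction the two runs coincide. ∎

Theorem 2 also applies when a familiar basis is concealed by an unknown complementation of the variables.

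**COROLLARY 2.** *Suppose that $f$ has an $m$-term DNF formula. Suppose also that $f$ has a CNF formula, of any size, with at most $q$ positive literals per clause after some unknown set of variables is complemented. Then $f$ is exactly learnable in time $2^{\operatorname{poly}(q,\log n,\log m)}$.*

*Proof.* As in [14], a nontrivial clause with at most $q$ positive literals is falsified by an instance with at most $q$ zeros. Complementing variables does not change the monotone dimension, so $\operatorname{Mdim}(f)\le(n+1)^q$. Apply Theorem 2. ∎

The case $q=1$ is that of renamable Horn functions. Those with polynomial DNF size are therefore learnable in quasipolynomial time, although their CNF size can be exponential.

## 7. CONCLUDING REMARKS

We have shown that a teacher who supplies a monotone basis saves at most a quasipolynomial amount of time, even when the basis is as large as the target formula. What the learner needs is a way to recognize positive subcubes, and the mere existence of a small basis lets it discover one.

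We have not proved a matching lower bound. It remains open whether time polynomial in $n$, $m$, and $k$ together is possible without a teacher. The power of the logarithm in our exponent is large, and we have not tried to reduce it. Both parts of the argument would have to change to reach polynomial time, since the test sets may have $n^{\log k}$ members and the recursion (3) has polylogarithmic depth.

Our hypotheses are also more complicated than the depth-three formulas of the monotone theory. Can the bound of Theorem 2 be achieved with DNF hypotheses? Finally, is there a converse to Lemma 1 for small formulas: is $\log\operatorname{Mdim}(f)$ bounded by a polynomial in $r(f)$, $\log n$, and $\log\operatorname{size}_{\rm DNF}(f)$?
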